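\documentclass[12pt]{amsart}
\usepackage{amssymb,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title[Optimal hypercontractive constants of noise operators]{The optimal hypercontractive and reverse hypercontractive constants for noise operators on all finite probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_r=r\,\mathrm{Id}+(1-r)\E$ be the noise operator on a finite probability space whose least atom has mass $\lambda\in(0,1/2)$. For all $1<p<q<\infty$, we prove that the largest $r$ for which $T_r:L^p\to L^q$ is a contraction equals
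\[
\frac{(1-y)(\lambda+(1-\lambda)x)}{(1-x)(\lambda+(1-\lambda)y)},
\]
where $(x,y)$ is the \emph{unique} solution in $(0,1)^2$ of two explicit equations depending only on $p,q,\lambda$. This proves a conjecture of Cao, Fan, Han, Qiu and Wang, whose theorem on $\mathbb{Z}_3$ is the case of three equal atoms. The constant is strictly increasing in $\lambda$, and we find all extremizers.

We also determine the optimal \emph{reverse} hypercontractive constant of $T_r$ for all real $q<p<1$ on every probability space, finite or not. This gives the sharp form of an inequality of Mossel, Oleszkiewicz and Sen. On finite spaces we further compute the $L^p\to L^q$ norm of $T_r$ for $1<p<q<\infty$ and $0<r<1$, and we treat those negative $r$ for which $T_r$ preserves positivity.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Main results}
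Let $(\Omega,\mu)$ be a probability space that has an event of probability strictly between $0$ and $1$. Put
\[
\lambda=\lambda(\mu)=\inf\{\mu(A):\mu(A)>0\}\in[0,1/2].
\]
If $\lambda>0$, we identify $\Omega$ with the finite set of its atoms, and an atom of mass $\lambda$ is called a \emph{least atom}. The \emph{noise operator} is
\[
T_rf=rf+(1-r)\E f .
\]
We call $(p,q)$ a \emph{forward pair} if $1<p<q<\infty$, and a \emph{reverse pair} if $-\infty<q<p<1$. The inequalities under study are
\begin{equation}\label{HC}
\|T_rf\|_q\le\|f\|_p\quad\text{(forward)},\qquad\qquad
\|T_rf\|_q\ge\|f\|_p\quad\text{(reverse)},
\end{equation}
where $\|f\|_0=\exp\E\log f$. They are required for all \emph{test functions}: bounded complex $f$ in the forward case, and positive $f$ with $f$ and $1/f$ bounded in the reverse case. Let $\sigma_{p,q}(\mu)$ be the largest $r\in[0,1]$ for which \eqref{HC} holds. As in \cite{CFHQW}, a non-constant test function giving equality at $r=\sigma_{p,q}(\mu)$ is called a \emph{nontrivial critical extremizer}. Throughout,
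\[
\kappa=\frac{p-1}{q-1}\in(0,1),\qquad p^*=\frac p{p-1},
\]
and $\B_\lambda$ is the two-point space with masses $\lambda$ and $1-\lambda$.

Consider forward pairs first. Testing on indicators shows that the constant is $0$ when $\lambda=0$. For $\lambda>0$ the following was known.
\begin{itemize}
\item On $\B_{1/2}$ the constant is $\sqrt\kappa$; see Bonami \cite{Bon}, Beckner \cite{Bec} and Gross \cite{Gro}.
\item For $p=2$ or $q=2$, Oleszkiewicz \cite{Ole} computed the constant of $\B_\lambda$.
\item Wolff \cite[Theorem 3.1]{Wol} reduced the problem on a finite space to two-valued functions, and so extended Oleszkiewicz's formula to all finite spaces. For other exponents he gave estimates that are sharp up to a universal factor.
\item Cao, Fan, Han, Qiu and Wang \cite[Theorem 1.2]{CFHQW} treated all forward pairs on $\mathbb Z_3$ with the uniform measure. They expressed the constant through a system of two equations, and proved uniqueness of its solution by a long blowup analysis. They derived the analogous system for $\B_\lambda$ \cite[Theorem 1.6]{CFHQW}, leaving the proof of uniqueness to a separate unpublished document.
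\end{itemize}
It is conjectured in \cite[\S1.2]{CFHQW} that every finite space has the same constant as $\B_{\lambda}$, and this is proved there for $q=p^*$. The missing point is that a two-valued extremizer might split $\Omega$ in many ways, while the monotonicity of the two-point constant in $\lambda$ had only been observed numerically for general exponents.

Our first theorem proves the conjecture, together with uniqueness for every $\lambda$ and a description of the extremizers.

\begin{theorem}\label{thm-forward}
Let $1<p<q<\infty$, and let $(\Omega,\mu)$ be a finite probability space whose least atom has mass $\lambda\in(0,1/2)$. Then the system
\begin{equation}\label{system}
\left\{
\begin{aligned}
&\frac{(\lambda+(1-\lambda)x^p)^{1/p}}{\lambda+(1-\lambda)x}
=\frac{(\lambda+(1-\lambda)y^q)^{1/q}}{\lambda+(1-\lambda)y},\\
&\frac{(1-x)(1-x^{p-1})}{\lambda+(1-\lambda)x^p}
=\frac{(1-y)(1-y^{q-1})}{\lambda+(1-\lambda)y^q}
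\end{aligned}
\right.
\end{equation}
has exactly one solution $(x,y)\in(0,1)^2$, and
\begin{equation}\label{cross}
\sigma_{p,q}(\mu)=R(x,y):=\frac{(1-y)(\lambda+(1-\lambda)x)}{(1-x)(\lambda+(1-\lambda)y)}.
\end{equation}
The nontrivial critical extremizers are exactly the nonzero multiples of
\begin{equation}\label{extremizer}
\mathbf 1_{\{\omega\}}+x\,\mathbf 1_{\Omega\setminus\{\omega\}},\qquad\text{$\omega$ a least atom.}
\end{equation}
Moreover, the constant is a strictly increasing function of $\lambda\in(0,1/2]$.
\end{theorem}

\begin{remark*}
Taking $\lambda=1/n$ gives the constant for the uniform measure on $n\ge3$ points, and $n=3$ is \cite[Theorem 1.2]{CFHQW}. For $n\ge4$ our operator belongs to the complete graph. It differs from the word-length semigroup on $\mathbb Z_n$, for which we refer to Yao \cite{Yao}.
\end{remark*}

\subsection{Optimal reverse hypercontractive constants}
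For reverse pairs, Borell \cite{Bor} showed that the constant of $\B_{1/2}$ is again $\sqrt\kappa$. Mossel, Oleszkiewicz and Sen \cite[Corollary 1.11 and Theorem 1.12]{MOS} found lower bounds that do not depend on $\mu$: one always has $\sigma_{p,q}(\mu)\ge\kappa$, and
\begin{equation}\label{MOS-bounds}
\sigma_{p,q}(\mu)\ge\frac{2-p}{2-q}\quad(q<p\le0),\qquad
\sigma_{p,q}(\mu)\ge\frac{(1-p)(2-q)}{(1-q)(2-p)}\quad(0\le q<p<1).
\end{equation}
A remark in \cite[\S1.1]{CFHQW} indicates, without proof, that the formula for $\mathbb Z_3$ persists when $0<q<p<1$.

We find the exact constant for all reverse pairs and all spaces. When $\lambda=0$, the first equation of \eqref{system} is to be replaced by
\begin{equation}\label{system-zero}
\frac{x^{-p}-1}{p}-\frac1x=\frac{y^{-q}-1}{q}-\frac1y .
\end{equation}
Expressions with a zero exponent are defined by continuity. Put
\[
\Q=(0,1)^2\cup(1,\infty)^2.
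\]

\begin{theorem}\label{thm-reverse}
Let $-\infty<q<p<1$ and $\lambda=\lambda(\mu)\in[0,1/2)$.
\begin{enumerate}
\item Suppose $p+q\ne pq$. Then \eqref{system} has exactly one solution $(x,y)\in\Q$, and $\sigma_{p,q}(\mu)=R(x,y)$. The solution lies in $(0,1)^2$ if $p+q>pq$, and in $(1,\infty)^2$ if $p+q<pq$. The constant is strictly increasing in $\lambda\in[0,1/2]$. If $\lambda>0$, the nontrivial critical extremizers are exactly the positive multiples of \eqref{extremizer}. If $\lambda=0$, there are none.
\item Suppose $p+q=pq$. Then \eqref{system} has no solution in $\Q$, there is no nontrivial critical extremizer, and $\sigma_{p,q}(\mu)=\sqrt\kappa=1-p$.
\end{enumerate}
\end{theorem}

\begin{remark*}
The value at $\lambda=0$ is thus the best constant valid on all probability spaces. For $(p,q)=(1/2,-1)$ it is $1/2$, whereas $\kappa=1/4$ and composing the two bounds \eqref{MOS-bounds} gives $4/9$. It also exceeds the first bound in \eqref{MOS-bounds} for all $q<p\le0$; see the end of \S\ref{sec-proof}.
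\end{remark*}

\subsection{Operator norms and negative parameters}
We write $(1,x)$ for the function on $\B_\lambda$ equal to $1$ at the point of mass $\lambda$ and to $x$ at the other point. Then $T_r(1,x)$ is a multiple of $(1,M_r(x))$, where
\begin{equation}\label{mobius}
M_r(x)=\frac{ax+b}{cx+d},\qquad b=1-a=(1-r)\lambda,\quad c=1-d=(1-r)(1-\lambda).
\end{equation}
Let $\ell_p(x)=\|(1,x)\|_p/\|(1,x)\|_1$, which is the left side of the first equation in \eqref{system}.

\begin{theorem}\label{thm-norm}
Let $1<p<q<\infty$, $\lambda=\lambda(\mu)>0$ and $\sigma_{p,q}(\mu)<r<1$. Then
\[
\|T_r\|_{L^p(\mu)\to L^q(\mu)}=\frac{\ell_q(M_r(x_r))}{\ell_p(x_r)},
\]
where $x_r$ is the smallest of the at most three positive roots of
\begin{equation}\label{fixed}
x^{p-1}=M_r\big(M_r(x)^{q-1}\big).
\end{equation}
\end{theorem}

The operator $T_r$ preserves positivity exactly when $-r_*\le r\le1$, where $r_*=\lambda/(1-\lambda)$. The negative part of this range is governed by the same system.

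\begin{theorem}\label{thm-negative}
Let $(p,q)$ be a forward or a reverse pair and let $\lambda=\lambda(\mu)>0$. The system \eqref{system} has at most one solution $(x,y)\in(0,\infty)^2$ with $x\ne1$ and $-r_*<R(x,y)<0$. Let $r\in[-r_*,0)$. If this solution exists, then \eqref{HC} holds if and only if $r\ge R(x,y)$. If it does not exist, then \eqref{HC} holds if and only if $r\ge-\sqrt\kappa$. Moreover,
\begin{equation}\label{negative-dual}
\|T_rf\|_{1+1/|r|}\le\|f\|_{1+|r|}\qquad\text{for all $r\in[-r_*,0)$ and all $f$.}
\end{equation}
\end{theorem}

For example, the simple random walk $T_{-1/2}$ on $\mathbb Z_3$ is a contraction from $L^{3/2}$ to $L^3$. We make no claim for $r<-r_*$.

\subsection{Outline of the proof}
The proof has three parts. It uses no computer calculation and none of the results quoted above.

\subsubsection{Reduction to a least atom}
A counterexample $f$ to \eqref{HC} satisfies $\E\Psi(f)\ge0$ for a function $\Psi$ that is concave on one side of the mean of $f$. We keep one value of $f$ from the other side, give it mass $\lambda$, and average the rest. The result is again a counterexample. This sharpens Wolff's reduction by prescribing the two masses. For the uniform measure, Gu and Polyanskiy \cite{GP} proved by a different argument that single-atom perturbations are extremal in the corresponding entropy inequalities, also for negative $r$.

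\subsubsection{Deriving the system}
Here we follow the variational argument of \cite{CFHQW}. If the constant is less than $\sqrt\kappa$, then the two-point defect function has a second double zero, besides the one given by the constants. The system \eqref{system} expresses this fact.

\subsubsection{Uniqueness}
Instead of intersecting the curves defined by \eqref{system}, we fix $r$ and count the critical points of the defect function. They are the roots of \eqref{fixed}, and a change of variable shows that there are at most three. Two double zeros of the defect function account for all three, and force it to be nonnegative. Hence \emph{every} solution in $\Q$ gives the critical constant, and uniqueness follows.

Equation \eqref{fixed} has the form of a tree recursion for a two-spin system. The connection between such recursions and matrix norms appears in \cite{GSV}. Bounds of three fixed points are familiar in that setting; see, for example, \cite{DST}.

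{\flushleft\bf Organization of the paper.}
Section~\ref{sec-prelim} contains two elementary tools. Section~\ref{sec-reduction} carries out the reduction and Section~\ref{sec-system} derives the system. Theorems~\ref{thm-forward} and~\ref{thm-reverse} are proved in Section~\ref{sec-proof}, subject to a uniqueness statement established in Section~\ref{sec-unique}. Section~\ref{sec-beyond} proves Theorems~\ref{thm-norm} and~\ref{thm-negative}.

\section{Preliminaries}\label{sec-prelim}

Put $\varepsilon=1$ for a forward pair and $\varepsilon=-1$ for a reverse pair, so that $\varepsilon$ is the sign of both $p-1$ and $q-1$. The case $\lambda=0$ is considered for reverse pairs only. Let
\[
I_\lambda=(-r_*,1)\quad(\lambda>0),\qquad I_0=[0,1).
\]
If $\lambda>0$ and $r\in I_\lambda$, all entries of the matrix of $T_r$ are positive. Hence $|T_rf|\le T_r|f|$, with equality only for multiples of nonnegative functions. It is therefore enough to study \eqref{HC}, and its equality cases, for $f\ge0$. For such $f\not\equiv0$, the inequality says that the \emph{defect}
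\[
\D_r(f)=\varepsilon\big(\log\|f\|_p-\log\|T_rf\|_q\big)
\]
is nonnegative.

\subsection{A convex reformulation}
Define
\[
\varphi_p(t)=\frac{t^p-1-p(t-1)}{p(p-1)},\qquad \psi_r(t)=\varphi_q(1-r+rt),
\]
with $\varphi_0(t)=t-1-\log t$. Then $\varphi_p(1)=\varphi_p'(1)=0$ and $\varphi_p''(t)=t^{p-2}$. Also
\begin{equation}\label{def-h}
\psi_r''=r^2h\,\varphi_p'',\qquad h(t)=t^{2-p}(1-r+rt)^{q-2},
\end{equation}
where $h(1)=1$ and
\begin{equation}\label{log-h}
\frac{h'(t)}{h(t)}=\frac{(2-p)(1-r)+(q-p)rt}{t(1-r+rt)}.
\end{equation}

\begin{lemma}\label{lem-Gamma}
There is a strictly convex function $\Gamma$, depending only on $p$ and $q$, with $\Gamma(0)=0$ and $\Gamma'(0)=\kappa$, that has the following property. If $f$ and $T_rf$ are nonnegative test functions of mean one, then $\D_r(f)$ has the same sign as
\[
\Gamma\big(\E\varphi_p(f)\big)-\E\psi_r(f).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_p(N)=(N^p-1)/(p(p-1))$ for $N>0$, with $\Lambda_0(N)=-\log N$. Then $\E\varphi_p(f)=\Lambda_p(\|f\|_p)$ and $\E\psi_r(f)=\Lambda_q(\|T_rf\|_q)$. Since $\Lambda_p'(N)=N^{p-1}/(p-1)$, both $\varepsilon\Lambda_p$ and $\varepsilon\Lambda_q$ are strictly increasing. So the sign statement holds for $\Gamma=\Lambda_q\circ\Lambda_p^{-1}$, defined on the range of $\Lambda_p$. At $A=\Lambda_p(N)$ we have $\Gamma'(A)=\kappa N^{q-p}$. This is strictly increasing in $A$, because $q-p$ has the sign $\varepsilon$.
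\end{proof}

The value $\psi_r(t)$ increases as $r$ moves away from $0$. So the parameters $r\in[-r_*,1]$ satisfying \eqref{HC} form a closed interval containing $0$. Taking $f=1+\delta g$ with $\E g=0$ and letting $\delta\to0$, we also see that
\begin{equation}\label{necessary}
\text{\eqref{HC} implies }r^2\le\kappa.
\end{equation}

\subsection{Functions with at most three critical points}
Zeros are always counted with multiplicity. Their number is unchanged by a smooth change of variable with nonvanishing derivative, and by multiplication by a positive smooth function. By Rolle's theorem, a function on an interval has at most one more zero than its derivative.

\begin{lemma}\label{lem-wells}
Let $G$ be smooth on $\mathbb R$ with $G(0)=G'(0)=0$. Suppose that $\theta G'(\theta)>0$ for large $|\theta|$, and that $G'$ has at most three zeros.
\begin{enumerate}
\item If $G'$ has three distinct zeros, its signs on the four complementary intervals are $-,+,-,+$.
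\item If $G(\theta_*)=G'(\theta_*)=0$ for some $\theta_*\neq0$, then $G>0$ outside $\{0,\theta_*\}$.
\item If $G''(0)=0$, then $G(\theta)>0$ for all $\theta\ne0$ with $\theta G'''(0)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) All three zeros are simple, and $G'$ is negative near $-\infty$.

(2) Rolle's theorem gives a third zero of $G'$ between $0$ and $\theta_*$. Now apply (1).

(3) If $G'''(0)=0$, then $G'$ has a triple zero at $0$ and no other zero. So $\theta G'(\theta)>0$ for all $\theta\ne0$. If $G'''(0)>0$, then $G'$ has a double zero at $0$ and is positive on both sides of it. Since $G'$ is negative near $-\infty$, its third zero is negative. Hence $G'>0$ on $(0,\infty)$. The case $G'''(0)<0$ follows by reflection.
\end{proof}

\section{Parameter reduction: from $\Omega$ to a least atom}\label{sec-reduction}

In this section $\lambda=\lambda(\mu)>0$. The hypothesis $p\le2$ below is satisfied by every reverse pair. The remaining forward pairs will be handled by duality.

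\begin{proposition}\label{prop-compress}
Let $p\le2$, $r\in I_\lambda$ and $r^2\le\kappa$. Let $f\ge0$ be a non-constant test function on $\Omega$ with $\E f=1$ and $\D_r(f)\le0$. Then for every $w\in(0,\lambda]$ there is a non-constant test function $g\ge0$ on $\B_w$ with $\E g=1$ and $\D_r(g)\le0$. The last inequality is strict unless $f$ and $g$ have the same law.
\end{proposition}

\begin{proof}
Put
\[
A=\E\varphi_p(f)>0,\qquad\beta=\Gamma(A)/A,\qquad\Psi=\psi_r-\beta\varphi_p .
\]
By Lemma~\ref{lem-Gamma}, we have $\beta>\kappa\ge r^2$ and $\E\Psi(f)\ge0$. The values of $f$ lie in $[0,1/\lambda]$, and $1-r+rt>0$ on this interval. In the reverse case the point $t=0$ is omitted throughout.

\smallskip
\emph{Step 1: $\Psi$ is concave on one side of $1$.}
The numerator in \eqref{log-h} is affine in $t$ and nonnegative at $t=0$. If it is nonnegative at $t=1$, then $h$ is nondecreasing on $(0,1]$. Otherwise $h$ is decreasing on $[1,1/\lambda]$. Thus $h\le1$ on at least one side of $1$. Denote this side by $J$ and the other by $J'$, excluding the point $1$ from both. By \eqref{def-h},
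\[
\Psi''=(r^2h-\beta)\varphi_p''<0
\]
in the interior of $J$. Since $\Psi(1)=0$, the function $k(t)=\Psi(t)/|t-1|$ decreases as $t\in J$ moves away from $1$.

\smallskip
\emph{Step 2: construction of $g$.}
Since $f$ is non-constant with mean one,
\[
s:=\E\big[|f-1|\mathbf 1_{\{f\in J\}}\big]=\E\big[|f-1|\mathbf 1_{\{f\in J'\}}\big]>0.
\]
Among the values of $f$ in $J'$, choose $v$ maximizing $k$. Put
\[
u=1-\frac{w}{1-w}(v-1).
\]
Let $g$ take the values $v$ and $u$ with probabilities $w$ and $1-w$, so that $\E g=1$. Let $m=\mu(f\in J)$, and let $\bar u\in J$ be the mean of $f$ on the event $\{f\in J\}$. As $\mu(f=v)\ge\lambda\ge w$, we have $m\le1-w$ and $s\ge w|v-1|$. Therefore
\[
|\bar u-1|=\frac sm\ge\frac{w|v-1|}{1-w}=|u-1| .
\]
So $u$ lies between $1$ and $\bar u$. In particular, $g$ and $T_rg$ are nonnegative test functions, and $k(\bar u)\le k(u)$. Jensen's inequality on $J$ and the choice of $v$ give
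\[
0\le\E\Psi(f)\le m\Psi(\bar u)+sk(v)=s\big(k(\bar u)+k(v)\big)\le s\big(k(u)+k(v)\big).
\]
Consequently $\E\Psi(g)=w|v-1|\big(k(u)+k(v)\big)\ge0$.

\smallskip
\emph{Step 3: the defect of $g$.}
The law of $f$ is $w\delta_v+(1-w)\nu$, where $\nu$ is a probability measure of mean $u$. Since $\varphi_p$ is strictly convex, $A':=\E\varphi_p(g)$ satisfies $0<A'\le A$, and $A'=A$ only if $f$ and $g$ have the same law. Step 2 and the strict convexity of $\Gamma$ yield
\[
\E\psi_r(g)\ge\beta A'=\frac{A'}{A}\Gamma(A)\ge\Gamma(A'),
\]
where the last inequality is strict if $A'<A$. Lemma~\ref{lem-Gamma} finishes the proof.
\end{proof}

\begin{proposition}\label{prop-reduction}
Let $(p,q)$ be a forward or a reverse pair, and let $r\in I_\lambda\setminus\{0\}$. Then \eqref{HC} holds on $\Omega$ if and only if it holds on $\B_\lambda$. In that case, every test function giving equality is constant on the complement of some least atom.
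\end{proposition}

\begin{proof}
The functions that are constant off a given least atom form a copy of the functions on $\B_\lambda$, and $T_r$ acts on both in the same way. This gives one implication. Conversely, assume \eqref{HC} on $\B_\lambda$. Then $r^2\le\kappa$ by \eqref{necessary}.

Suppose $p\le2$, and let $f\ge0$ be non-constant with $\E f=1$ and $\D_r(f)\le0$. Apply Proposition~\ref{prop-compress} with $w=\lambda$. Since $\D_r(g)<0$ is impossible, $f$ has the law of $g$. Hence $\D_r(f)=0$, and $f$ is constant off a set of mass $\lambda$, which must be a least atom.

Suppose $p>2$. The operator $T_r$ is self-adjoint, so \eqref{HC} for $(p,q)$ is equivalent to \eqref{HC} for the forward pair $(q^*,p^*)$. As $q^*<2$, the inequality holds on $\Omega$. If $f\ge0$, $f\not\equiv0$, gives equality, then $g=(T_rf)^{q-1}$ satisfies
\[
\|g\|_{q^*}\|f\|_p=\|g\|_{q^*}\|T_rf\|_q=\E[fT_rg]\le\|T_rg\|_{p^*}\|f\|_p .
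\]
So $g$ gives equality for $(q^*,p^*)$, and is constant off a least atom. The same holds for $f$, which has the same level sets.
\end{proof}

\section{Deriving the system of equations}\label{sec-system}

\subsection{The two-point defect function}
For $x>0$ put
\[
L_p(x)=\frac1\lambda\log\ell_p(x)\quad(\lambda>0),\qquad
L_p(x)=(p-1)\varphi_p(1/x)\quad(\lambda=0).
\]
With $t=1/x$ we have
\[
\log\ell_p(x)=\frac1p\log\big(1+\lambda(t^p-1)\big)-\log\big(1+\lambda(t-1)\big),
\]
so $L_p(x)$ is jointly continuous in $(\lambda,x)\in[0,1/2]\times(0,\infty)$. The first equation of \eqref{system}, or \eqref{system-zero} when $\lambda=0$, reads $L_p(x)=L_q(y)$. For $x\neq1$, the value $L_p(x)$ is strictly increasing in $p$. For $\lambda>0$ this is the power mean inequality, and for $\lambda=0$ it follows from $(t^p-1)/p=\int_1^tu^{p-1}\,du$.

For $r\in I_\lambda$ and $\theta\in\mathbb R$, define
\[
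G_r(\theta)=\varepsilon\big[L_p(x)-L_q(M_r(x))\big],\qquad x=e^\theta.
\]
If $\lambda>0$, then $G_r(\theta)=\D_r((1,x))/\lambda$, because $T_r$ preserves the mean. So \eqref{HC} holds on $\B_\lambda$ if and only if $G_r\ge0$. If $\lambda=0$, then $1/M_r(x)=1-r+rt$, and
\begin{equation}\label{def-H}
G_r(\theta)=H_r(e^{-\theta}),\qquad H_r=(1-q)(\kappa\varphi_p-\psi_r).
\end{equation}

We also use the strictly decreasing coordinate
\[
\rho(x)=\frac{1-x}{\lambda+(1-\lambda)x}.
\]
In this coordinate,
\begin{equation}\label{rho}
\rho(M_r(x))=r\rho(x),\qquad R(x,y)=\rho(y)/\rho(x).
\end{equation}
For every $\lambda\in[0,1/2]$ we have
\[
L_p'(x)=\frac{(1-\lambda)(x^{p-1}-1)}{(\lambda+(1-\lambda)x^p)(\lambda+(1-\lambda)x)},\qquad
\rho'(x)=\frac{-1}{(\lambda+(1-\lambda)x)^2},
\]
and hence
\begin{equation}\label{elasticity}
\rho\,\frac{dL_p}{d\rho}=(1-\lambda)\frac{(1-x)(1-x^{p-1})}{\lambda+(1-\lambda)x^p}.
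\end{equation}
For $x\ne1$ the right side has the sign $\varepsilon$. So $\varepsilon L_p$ and $\varepsilon L_q$ vanish at $\rho=0$, and strictly increase with $|\rho|$ on each side of $0$.

\begin{lemma}\label{lem-system}
Let $x=e^\theta\ne1$, $y>0$ and $r=R(x,y)$.
\begin{enumerate}
\item If $r\in I_\lambda$, then $y=M_r(x)$, and $(x,y)$ solves \eqref{system} if and only if $G_r(\theta)=G_r'(\theta)=0$.
\item If $(x,y)\in\Q$ solves \eqref{system}, then $0<r<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{rho} and \eqref{elasticity}, because $\rho\,d/d\rho$ commutes with the substitution $\rho\mapsto r\rho$. In (2), the numbers $\rho(x)$ and $\rho(y)$ have the same sign, so $r>0$. If $r\ge1$, then $\varepsilon L_q(y)\ge\varepsilon L_q(x)>\varepsilon L_p(x)$, which contradicts the first equation.
\end{proof}

\begin{remark*}
By \eqref{rho}, $M_r$ is the M\"obius map with fixed points $1$ and $-\lambda/(1-\lambda)$ and with multiplier $r$. This explains why the constant is a cross ratio, as was noticed in \cite[\S1.1]{CFHQW}.
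\end{remark*}

\begin{lemma}\label{lem-G}
The functions $G_r$, $r\in I_\lambda$, have the following properties.
\begin{enumerate}
\item[(a)] $G_r(0)=G_r'(0)=0$. For $\theta\ne0$ we have $G_0(\theta)>0$, and $G_r(\theta)$ strictly decreases as $r$ moves away from $0$.
\item[(b)] For each compact $K\subset I_\lambda$ there is $\Theta>0$ such that $\theta G_r'(\theta)>0$ whenever $r\in K$ and $|\theta|\ge\Theta$.
\item[(c)] $G_r''(0)$ has the sign of $\kappa-r^2$. If $r^2=\kappa$, then $G_r'''(0)$ has the sign of $(1-2\lambda)(1+(q-1)r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{rho} and the monotonicity noted after \eqref{elasticity}.

\smallskip
\emph{The case $\lambda>0$.}
Let $f=(1,x)$. The function $T_r((T_rf)^{q-1})$ is a positive multiple of $(1,z)$, where $z=M_r(M_r(x)^{q-1})$. Since $T_r$ is self-adjoint,
\[
\frac d{dx}\log\|T_rf\|_q=\frac{\E[(1,z)(0,1)]}{\E[(1,z)f]}=\frac{(1-\lambda)z}{\lambda+(1-\lambda)xz}.
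\]
The derivative of $\log\|f\|_p$ is the same expression with $x^{p-1}$ in place of $z$. Therefore
\begin{equation}\label{G-prime}
G_r'(\theta)=\frac{\varepsilon(1-\lambda)\,x\,(x^{p-1}-z)}{(\lambda+(1-\lambda)x^p)(\lambda+(1-\lambda)xz)}.
\end{equation}
The quotient $(e^\alpha-e^\beta)/(\alpha-\beta)$ extends to a positive smooth function on $\mathbb R^2$. So $G_r'$ is a positive smooth multiple of
\begin{equation}\label{def-Z}
Z(\theta)=\varepsilon\big[(p-1)\theta-F\big((q-1)F(\theta)\big)\big],\qquad F(\theta)=\log M_r(e^\theta).
\end{equation}
The coefficients in \eqref{mobius} are positive and continuous in $r\in I_\lambda$. Hence $F$ is bounded, uniformly for $r\in K$, and (b) follows.

Since $ad-bc=r$, we have
\begin{equation}\label{def-U}
F'(\theta)=\frac r{U(\theta)},\qquad U(\theta)=ad+bc+ac\,e^\theta+bd\,e^{-\theta}.
\end{equation}
Here $U(0)=1$ and $U'(0)=c-b=(1-r)(1-2\lambda)$. Thus $F(0)=0$, $F'(0)=r$ and $F''(0)=-r(1-r)(1-2\lambda)$. It follows that
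\[
Z'(0)=|q-1|(\kappa-r^2),\qquad
Z''(0)=|q-1|\,r^2(1-r)(1-2\lambda)\big(1+(q-1)r\big),
\]
which proves (c).

\smallskip
\emph{The case $\lambda=0$.}
By \eqref{def-H} and \eqref{def-h},
\begin{equation}\label{H-prime}
\begin{aligned}
H_r'(t)&=1-r-t^{p-1}+r(1-r+rt)^{q-1},\\
H_r''(t)&=(1-q)\,t^{p-2}\big(\kappa-r^2h(t)\big).
\end{aligned}
\end{equation}
The last term of $H_r'$ lies between $0$ and $(1-r)^{q-1}$. So $H_r'$ is negative for small $t$ and positive for large $t$, uniformly for $r\in K$. This is (b). Next, $G_r''(0)=H_r''(1)=(1-q)(\kappa-r^2)$. If $r^2=\kappa$, then $G_r'''(0)=-H_r'''(1)=(1-q)\kappa h'(1)$. Substituting $p-1=(q-1)r^2$ in \eqref{log-h} gives $h'(1)=(1-r)(1+(q-1)r)$, and (c) follows.
\end{proof}

\subsection{Existence of a second double zero}
By Lemma~\ref{lem-G}, the set
\[
\HH=\{r\in I_\lambda:G_r\ge0\text{ on }\mathbb R\}
\]
is an interval. It contains $0$, is closed in $I_\lambda$, and lies in $[-\sqrt\kappa,\sqrt\kappa]$. Write $\sigma(\lambda)=\max\HH$. The next argument adapts \cite[Proposition 4.1]{CFHQW}.

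\begin{proposition}\label{prop-exist}
Let $r_0=\sigma(\lambda)$, or let $\lambda>0$ and $r_0=\inf\HH$. If $r_0\in I_\lambda$ and $r_0^2<\kappa$, then $r_0\ne0$, and $G_{r_0}(\theta_*)=G_{r_0}'(\theta_*)=0$ for some $\theta_*\ne0$.
\end{proposition}

\begin{proof}
Choose $r_1\in I_\lambda\setminus\HH$ just beyond the endpoint $r_0$, with $r_1^2<\kappa$. By Lemma~\ref{lem-G}(c), $G_{r_1}\ge0$ on some interval $[-\delta,\delta]$. Let $r$ lie strictly between $r_0$ and $r_1$. Then $G_r\ge0$ on $[-\delta,\delta]$ by (a), but $r\notin\HH$. By (b), $G_r$ is negative at some point with $\delta\le|\theta|\le\Theta$, where $\Theta$ does not depend on $r$. Letting $r\to r_0$, we obtain $\theta_*\ne0$ with $G_{r_0}(\theta_*)\le0$. Since $G_{r_0}\ge0$, this point is both a zero and a minimum. Finally, $r_0\ne0$ because $G_0(\theta_*)>0$.
\end{proof}

\section{Proof of Theorems~\ref{thm-forward} and~\ref{thm-reverse}}\label{sec-proof}

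We use the following proposition, which is proved in \S\ref{sec-unique}.

\begin{proposition}\label{prop-unique}
Let $r\in I_\lambda\setminus\{0\}$.
\begin{enumerate}
\item If $G_r(\theta_*)=G_r'(\theta_*)=0$ for some $\theta_*\ne0$, then $G_r>0$ outside $\{0,\theta_*\}$, and $r$ is an endpoint of $\HH$.
\item If $r^2=\kappa$, then $G_r(\theta)>0$ for all $\theta\ne0$ with $(1-2\lambda)(1+(q-1)r)\,\theta\ge0$.
\end{enumerate}
\end{proposition}

Put
\[
\tau=1+(q-1)\sqrt\kappa=1+\varepsilon\sqrt{(p-1)(q-1)},\qquad \eta=(1-2\lambda)\tau.
\]
For a forward pair, $\tau>0$. For a reverse pair, $\tau$ has the sign of $p+q-pq$.

\subsection{Solutions of the system}\label{sub-solutions}
Let $(x,y)\in\Q$ solve \eqref{system}. By Lemma~\ref{lem-system} and Proposition~\ref{prop-unique}(1), we have $R(x,y)=\sigma(\lambda)$, the point $\log x$ is the only nonzero zero of $G_{\sigma(\lambda)}$, and $y=M_{\sigma(\lambda)}(x)$. So there is at most one solution in $\Q$.

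If $\eta=0$, then $G_{\sqrt\kappa}>0$ away from $0$, by Proposition~\ref{prop-unique}(2). Hence $\sigma(\lambda)=\sqrt\kappa$, and there is no solution in $\Q$.

If $\eta\ne0$, then $G_{\sqrt\kappa}$ changes sign at $0$, by Lemma~\ref{lem-G}(c). Hence $\sigma(\lambda)<\sqrt\kappa$. Proposition~\ref{prop-exist}, \eqref{rho} and Lemma~\ref{lem-system} give a solution $(x,y)\in\Q$ with $x=e^{\theta_*}$. For $\eta\theta>0$ we have $G_{\sigma(\lambda)}(\theta)>G_{\sqrt\kappa}(\theta)>0$, so $\eta\theta_*<0$. Thus $x,y<1$ if $\tau>0$, and $x,y>1$ if $\tau<0$.

\subsection{Finite spaces and their extremizers}
Let $\lambda=\lambda(\mu)>0$. By Proposition~\ref{prop-reduction} and \eqref{necessary}, we have $\sigma_{p,q}(\mu)=\sigma(\lambda)$. Moreover, the nontrivial critical extremizers on $\Omega$ are those of $\B_\lambda$, transferred by the choice of a least atom.

In the forward case, $(1,0)$ and $(0,1)$ are not extremizers. Indeed, $G_{\sigma(\lambda)}$ is nonnegative, so its limits at $\pm\infty$ are positive by Lemma~\ref{lem-G}(b). Up to multiples, the nontrivial critical extremizers on $\B_\lambda$ are therefore the functions $(1,e^\theta)$ with $\theta\ne0$ and $G_{\sigma(\lambda)}(\theta)=0$. By \S\ref{sub-solutions}, there is none if $\eta=0$, and only $(1,x)$ if $\eta\ne0$.

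\subsection{Strict monotonicity}
Assume $\tau\ne0$ and $0<w<\lambda\le1/2$. If $\lambda=1/2$, then $\sigma(w)<\sqrt\kappa=\sigma(\lambda)$ by \S\ref{sub-solutions}. Let $\lambda<1/2$. By duality we may suppose $p\le2$. Apply Proposition~\ref{prop-compress} with $r=\sigma(\lambda)$ to the nontrivial critical extremizer $f$ of mean one on $\B_\lambda$. The resulting function $g$ on $\B_w$ has a different law from $f$. So $\D_r(g)<0$, which means that $\sigma(w)<\sigma(\lambda)$. This completes the proof of Theorem~\ref{thm-forward}.

\subsection{Spaces with $\lambda=0$}
Let $(p,q)$ be a reverse pair. For $r=\sigma(0)$, formula \eqref{def-H} gives $\psi_r\le\kappa\varphi_p$ on $(0,\infty)$. So, on \emph{any} probability space, every non-constant test function of mean one satisfies
\[
\E\psi_r(f)\le\kappa\,\E\varphi_p(f)<\Gamma\big(\E\varphi_p(f)\big).
\]
By Lemma~\ref{lem-Gamma}, \eqref{HC} holds at $r=\sigma(0)$, and it is strict for non-constant functions. In particular, if $\tau\ne0$, then $\sigma(0)\le\sigma(w/2)<\sigma(w)$ for every $w\in(0,1/2]$.

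Now suppose $\lambda(\mu)=0$ and $\sigma(0)<r<1$. There is $\theta$ such that $G_r(\theta)<0$ for the parameter $\lambda=0$. By continuity, the same holds for all sufficiently small $\lambda>0$. The space $\Omega$ has events $A$ of arbitrarily small positive probability, and for these $\mathbf 1_A+e^\theta\mathbf 1_{\Omega\setminus A}$ violates \eqref{HC}. Hence $\sigma_{p,q}(\mu)=\sigma(0)$, and there is no nontrivial critical extremizer. This completes the proof of Theorem~\ref{thm-reverse}. \qed

\begin{remark*}
Let $q<p\le0$ and $r=(2-p)/(2-q)$. Then $r^2<\kappa$, since $u+1/u$ increases on $[1,\infty)$. Also $h\le h(1)=1$ by \eqref{log-h}. So $H_r''>0$, and $H_r$ is positive away from $t=1$. As $H_{\sigma(0)}$ has a second zero, $\sigma(0)>(2-p)/(2-q)$.
\end{remark*}

\section{Uniqueness of the solution}\label{sec-unique}

\begin{lemma}\label{lem-three}
For every $r\in I_\lambda\setminus\{0\}$, the function $G_r'$ has at most three zeros on $\mathbb R$, counted with multiplicity.
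\end{lemma}

\begin{proof}
Let $\lambda>0$. It suffices to show that $Z'$ has at most two zeros, where $Z$ is given by \eqref{def-Z}. We have
\[
Z'(\theta)=|p-1|-|q-1|\,F'\big((q-1)F(\theta)\big)\,F'(\theta).
\]
By \eqref{def-U}, $F'$ never vanishes, so we may take $\xi=F(\theta)$ as the variable. With $x=e^\theta$ and $y=e^\xi=M_r(x)$,
\[
a-cy=\frac r{cx+d},\qquad dy-b=\frac{rx}{cx+d}.
\]
Consequently
\[
F'(\theta)=\frac{rx}{(ax+b)(cx+d)}=\frac{(a-cy)(dy-b)}{ry}=\frac{W(\xi)}r,
\]
where
\[
W(\xi)=ad+bc-cd\,e^\xi-ab\,e^{-\xi}.
\]
Using \eqref{def-U} for the other factor, we obtain
\[
U\big((q-1)\xi\big)\,Z'(\theta)=|p-1|\,U\big((q-1)\xi\big)-|q-1|\,W(\xi).
\]
Since $a,b,c,d>0$, we have $U>0$, $U''>0$ and $W''<0$. The right side therefore has positive second derivative in $\xi$, and has at most two zeros.

Let $\lambda=0$. By \eqref{log-h}, $h'$ has at most one zero. So $\kappa-r^2h$ has at most two, and by \eqref{H-prime} $H_r'$ has at most three.
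\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-unique}]
By Lemmas~\ref{lem-G} and~\ref{lem-three}, $G_r$ satisfies the hypotheses of Lemma~\ref{lem-wells}. In case (1), Lemma~\ref{lem-wells}(2) shows that $G_r>0$ outside $\{0,\theta_*\}$, so $r\in\HH$. If $r'\in I_\lambda$ has the sign of $r$ and $|r'|>|r|$, then $G_{r'}(\theta_*)<0$ by Lemma~\ref{lem-G}(a). So $r$ is an endpoint of $\HH$. Part (2) follows from Lemma~\ref{lem-wells}(3) and Lemma~\ref{lem-G}(c).
\end{proof}

\section{Other values of $r$: proof of Theorems~\ref{thm-norm} and~\ref{thm-negative}}\label{sec-beyond}

\subsection{The operator norm}
The next lemma uses the classical interpolation method for moment problems; see \cite{KS}.

\begin{lemma}\label{lem-norm}
Let $1<p<q<\infty$, $\lambda>0$ and $0<r<1$. Then the norm of $T_r:L^p(\mu)\to L^q(\mu)$ is attained at a function of the form \eqref{extremizer} with $0\le x\le1$.
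\end{lemma}

\begin{proof}
Suppose first that $p\le2$, and let $f\ge0$ be non-constant with mean one. For $v\in[1,1/\lambda]$, let $g_v$ equal $v$ on a least atom and $u=(1-\lambda v)/(1-\lambda)$ elsewhere. Put $B=\max f\in(1,1/\lambda]$. Since $\mu(f=B)\ge\lambda$, Jensen's inequality gives the first step in
\[
\E g_B^p\le\E f^p\le B^{p-1}\le\lambda^{1-p}=\E g_{1/\lambda}^p .
\]
So there is $v\in[B,1/\lambda]$ with $\|g_v\|_p=\|f\|_p$. It suffices to show that $\|T_rf\|_q\le\|T_rg_v\|_q$.

If $v=1/\lambda$, then the last two inequalities above are equalities, and $f$ has the law of $g_v$. Otherwise $0<u<1<v$. By the strict convexity of $\varphi_p$, we can choose $\beta\in\mathbb R$ and an affine function $l$ such that $\Psi=\psi_r-\beta\varphi_p-l$ satisfies
\[
\Psi(u)=\Psi'(u)=\Psi(v)=0.
\]
By Rolle's theorem, $\Psi''=(r^2h-\beta)\varphi_p''$ vanishes at some $t_0\in(u,v)$. By \eqref{log-h}, $h$ is strictly increasing. So $\Psi$ is concave on $[0,t_0]$ and convex on $[t_0,v]$. On the first interval $\Psi$ lies below its tangent at $u$, and on the second it lies below its chord. Thus $\Psi\le0$ on $[0,v]$, and
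\[
\E\Psi(f)\le0=\E\Psi(g_v).
\]
The terms involving $\varphi_p$ and $l$ have the same expectation for $f$ and $g_v$. Hence $\E\psi_r(f)\le\E\psi_r(g_v)$, as required.

If $p>2$, the norm of $T_r:L^{q^*}\to L^{p^*}$ is attained at a function $g$ of the stated form. Then $f=(T_rg)^{p^*-1}$ is a multiple of such a function, and
\[
\|T_rf\|_q\|g\|_{q^*}\ge\E[fT_rg]=\|f\|_p\|T_rg\|_{p^*}.
\]
The two operator norms are equal, so $f$ attains the $L^p\to L^q$ norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-norm}]
By \eqref{G-prime}, the positive roots of \eqref{fixed} correspond to the zeros of $G_r'$. There are at most three by Lemma~\ref{lem-three}. Take $x$ from Lemma~\ref{lem-norm}. Then $x\neq1$ because the norm exceeds $1$, and $x\ne0$ by Lemma~\ref{lem-G}(b). So $\theta=\log x<0$ minimizes $G_r$. If $G_r'$ had a zero smaller than $\theta$, then $\theta$ would be the middle one of three zeros, the third being $0$. By Lemma~\ref{lem-wells}(1), it would be a strict local maximum, which is impossible. Hence $x=x_r$.
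\end{proof}

\subsection{Negative parameters}

\begin{proof}[Proof of Theorem~\ref{thm-negative}]
Let $r_0=\inf\HH$, so that $r_0\ge\max\{-r_*,-\sqrt\kappa\}$. By Proposition~\ref{prop-reduction} and continuity in $r$, a parameter $r\in[-r_*,0)$ satisfies \eqref{HC} if and only if $r\ge r_0$.

Suppose that $(x,y)$ is a solution with $-r_*<R(x,y)<0$. Lemma~\ref{lem-system}(1) and Proposition~\ref{prop-unique}(1) give $R(x,y)=r_0$. They also determine $x$ and $y=M_{r_0}(x)$, so the solution is unique. If there is no such solution, then Proposition~\ref{prop-exist} and Lemma~\ref{lem-system}(1) force $r_0=\max\{-r_*,-\sqrt\kappa\}$.

Finally, let $-r_*<r<0$, and take $p=1+|r|$ and $q=1+1/|r|$. Then $r^2=\kappa$ and $1+(q-1)r=0$. So $G_r\ge0$ by Proposition~\ref{prop-unique}(2), and Proposition~\ref{prop-reduction} gives \eqref{negative-dual}. The case $r=-r_*$ follows by continuity.
\end{proof}

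\end{document}
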